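# The Square-Root-Logarithm Threshold for Fourier Features of Virtual Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider persistence diagrams with births and deaths in $\{0,\dots,n\}$ and multiplicities at most $n$. We determine the best exponent of $\log n$ with which their $1$-Wasserstein distance can be recovered from summaries of polylogarithmic size. For every $\delta>0$, polylogarithmically many dependent random characters of the virtual persistence diagram group determine the distance within a factor $(\log n)^{1/2+\delta}$, with constant probability and with a nonlinear decoder. Conversely, no randomized summary of polylogarithmically many bits achieves $(\log n)^{1/2-\delta}$, even if the decoder knows one of the two diagrams exactly. The same threshold holds for one-pass streaming algorithms for the planar earth mover distance between multisets.

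## 1 Introduction

When a filtration has finitely many levels, its virtual persistence diagrams form a lattice with a translation-invariant Wasserstein metric $\rho$ [8]. Fanning and Aktas [12] computed the Lipschitz constants of the characters of this lattice. They built heat kernels and random Fourier features from these characters and used the feature distance in place of a Wasserstein loss. Their estimates show that nearby diagrams have nearby features. Replacing the metric by features also requires the converse, and its absence is noted in [13]. How much of $\rho$ can a short list of characters retain?

This paper answers the question when the list is polylogarithmic in the number of levels, which for images means polynomial in the bit depth. Let
$$X_n=\{(b,d)\in\mathbb Z^2:0\le b\le d\le n\},$$
let $A$ be its diagonal, and let $\mathcal D_n$ be the set of diagrams on $(X_n,A)$ with multiplicities at most $n$.

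**Objective.** The first objective is to choose characters from which $\rho$ can be decoded more accurately than any $L_1$ embedding allows. The second is to show that no other representation of comparable size does substantially better.

**Main Results.** The first theorem gives the features.

**Theorem 1.1.** *For every $\delta>0$ there is $C$ such that the following holds for all large $n$. There are a random list of at most $(\log n)^C$ characters $\chi_r$ of $K(X_n,A)$, with values in the $Q$-th roots of unity for some $Q\le 2^{(\log n)^C}$, and a decoder that knows the list. For all $\alpha,\beta\in\mathcal D_n$, the decoder computes from the values $\chi_r(\alpha)\overline{\chi_r(\beta)}$ a number $\hat\rho$ such that, with probability at least $2/3$,*
$$\rho(\alpha,\beta)\le\hat\rho\le(\log n)^{1/2+\delta}\rho(\alpha,\beta).$$

The characters are not independent, and the decoder is not an inner product.

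For the converse we allow arbitrary representations. A *summary of size $s$* assigns an $s$-bit string to each $\alpha\in\mathcal D_n$, using public random coins. It has *distortion $D$* if a decoder that sees the coins, this string and all of $\beta\in\mathcal D_n$ returns a number in $[\rho(\alpha,\beta),D\rho(\alpha,\beta)]$ with probability at least $2/3$, for every pair $\alpha,\beta$.

**Theorem 1.2.** *For all $\delta,C>0$ and all large $n$, no summary of size $(\log n)^C$ has distortion $(\log n)^{1/2-\delta}$.*

This covers every kernel feature map and every vectorization stored in polylogarithmically many bits. Both theorems transfer to the earth mover distance.

**Corollary 1.3.** *Consider streams of $n^{O(1)}$ red and blue points of $\{0,\dots,n\}^2$, with repetitions allowed and with equally many points of each color at the end. Let $\delta>0$.*

1. *One pass and $(\log n)^{O_\delta(1)}$ space suffice to approximate the earth mover distance within $(\log n)^{1/2+\delta}$ with probability $2/3$, even with deletions.*
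2. *No one-pass algorithm with polylogarithmic space achieves $(\log n)^{1/2-\delta}$ with probability $2/3$, even without deletions.*

The exponent $1/2$ comes from a martingale. Across the $\log n$ spatial scales, the density of an optimal flow with respect to an observable weight is a martingale, and its total variation is about $\sqrt{\log n}$. The decoder of Theorem 1.1 pays for this variation. Theorem 1.2 holds because a small summary cannot distinguish such fluctuations from a drift.

### 1.1 Related work

Charikar [10] and Indyk and Thaper [20] embedded the planar earth mover distance into $L_1$ with distortion $O(\log n)$. Indyk [18] obtained the same factor in polylogarithmic streaming space. He asked for the tradeoff between space and approximation, and in particular whether polylogarithmic space allows a constant factor [24, Question 7].

Andoni, Do Ba, Indyk and Woodruff [1] achieved $O(1/\varepsilon)$ with space about $n^\varepsilon$. At polylogarithmic space this tradeoff gains a factor of order $\log\log n$. Naor and Schechtman [25] proved that $L_1$ embeddings lose $\Omega(\sqrt{\log n})$, and Gartland and Ostrovskii [14] raised this to the optimal $\Omega(\log n)$. For general sketches, Andoni, Krauthgamer and Razenshteyn [3] excluded constant size with constant distortion. See [26] for a recent account of the lower bounds.

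Several ingredients below are borrowed.

- Multiscale estimates of transport cost appear in [20, 28].
- The sampling in Section 4 follows Indyk and Woodruff [21]. See also [2, 11].
- Section 5 uses the rejection method of Lyubashevsky [23] and nested conditional laws in the spirit of Hoover and Keisler [16].
- Section 6 uses diamond-type geometry [4, 14] and unpredictable paths [7, 15].
- Section 7 uses entropy growth of random walks [6] and the polynomial method [5]. It is related to the reduction of streaming algorithms to linear sketches in [17].

### 1.2 Contributions

We construct an estimator of transport cost that has bounded nesting depth and loses only about $\sqrt{\log n}$ (Theorem 3.1). We construct a process that drifts at every step but looks like a martingale of nearly diffusive size to every observer of bounded depth (Proposition 5.3). We also show how heat flow turns an arbitrary summary into a translation-invariant kernel of small energy, which is such an observer (Section 7).

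### 1.3 Organization

Section 2 fixes notation. Section 3 analyzes the estimator, and Section 4 computes it from characters. Section 5 constructs the hidden drift, Section 6 realizes it by virtual diagrams, and Section 7 proves Theorem 1.2. Section 8 discusses limitations. Sections 3–4 and Sections 5–7 are independent and have separate notation.

## 2 Background and notation

### 2.1 Virtual persistence diagrams

We use the $\ell_1$ norm $|\cdot|$ in the plane. Other ground norms change distances by a constant factor. The group $K(X_n,A)$ is $\mathbb Z^{X_n\setminus A}$, and $\rho(\alpha,\beta)=\|\alpha-\beta\|$, where
$$\|\gamma\|=\max\{\langle f,\gamma\rangle: f\text{ is 1-Lipschitz},\ f|_A=0\}.$$
This formula also defines the norm for real coefficients. We write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. The characters are $\chi_\theta(\gamma)=e^{i\langle\gamma,\theta\rangle}$.

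For a measure $\mu$ of total mass zero on a grid or discrete torus, $\|\mu\|$ denotes the same maximum without the condition on $A$. It equals the least $\ell_1$ norm of an edge flow with divergence $\mu$. In particular, $\|\mu\|_1\le2\|\mu\|$.

Let $\gamma^{\mathsf T}$ be the reflection of $\gamma$ in the diagonal. On the full grid $\{0,\dots,n\}^2$,
$$\|\gamma-\gamma^{\mathsf T}\|=2\|\gamma\|. \tag{2.1}$$
Indeed, the odd extension of a test function for $\gamma$ is 1-Lipschitz. Conversely, the odd part of a 1-Lipschitz function is a test function for $\gamma$.

### 2.2 Prerequisite probability and sketching

We use two published results.

**Burkholder's inequality [9].** If $(M_t)$ is a real martingale and $S^2=\sum_t(M_{t+1}-M_t)^2$, then
$$u\,\mathbb P(S>u)\le C\sup_t\mathbb E|M_t|\qquad\text{for all }u>0.$$

**The $\ell_1$ sketch [19, 22].** There is a random integer matrix $S$ such that $Sx$ determines $\|x\|_1$ within a factor $1\pm\varepsilon$, with probability $1-\varepsilon$, for each $x\in\mathbb Z^d$ with $\|x\|_\infty\le M$. The number of rows, the bit length of the entries, the seed length and the work space are polynomial in $\varepsilon^{-1}\log(dM)$.

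## 3 A multiscale estimator

### 3.1 Coefficients and weights

Fix an integer $k\ge1$. Let $q$ be the least integer such that $L=q^k-1$ satisfies $2^L\ge2n$. Then $L\sim\log_2n$, and the grid embeds isometrically in the torus $T=(\mathbb Z/2^L\mathbb Z)^2$. Let $\mu\ne0$ be a measure of total mass zero on $T$. In this section $c$ and $C$ denote absolute constants.

Write $\nabla_if(x)=f(x+e_i)-f(x)$, and let $\nabla_i^*$ be the adjoint. For $1\le t\le L$, let $E_t$ be the probability kernel on $T$ proportional to $e^{-|x|/2^t}$. Directly from this definition,
$$2^t|\nabla_iE_t|,\ 2^t|\nabla_i^*E_t|\le2E_t,\qquad \sum_x|x|E_t(x)\le C2^t, \tag{3.1}$$
$$\sum_x\bigl(e^{|x|/2^\tau}-1\bigr)E_t(x)\le C2^{t-\tau}\qquad(t\le\tau-2). \tag{3.2}$$

Put $P_{\tau,t}=E_\tau*\cdots*E_{t+1}$, with $P_{t,t}$ the unit mass at $0$. For $0\le t\le L$ define
$$a_t=2^tP_{t,0}*\mu,\qquad w_t=\sum_{s\le t}P_{t,s}*|a_s|,\qquad v_t=w_t-|a_t|,\qquad b_t=2^t(\nabla_1^*v_t,\nabla_2^*v_t).$$
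Thus $v_0=0$ and $v_t=E_t*w_{t-1}$. Writing $\mu$ as the divergence of an optimal flow and using (3.1), we get
$$\|a_t\|_1\le2\|\mu\|,\qquad \|w_t\|_1\le2(L+1)\|\mu\|,\qquad |b_t|\le4v_t. \tag{3.3}$$

The number $\kappa\cdot b_t$ is the coefficient that the flow $\kappa w_{t-1}$ would produce, for a constant vector $\kappa$. The estimator fits $a_t$ by such coefficients and pays for changes of $\kappa$.

Split $\{0,\dots,L\}$ into $q$ equal intervals and repeat until, after $k$ generations, only singletons remain. Call all these intervals, including the original one, *bands*. Let $\tau(I)=\max I$ and $\mathcal K=L^{-2}\mathbb Z^2\cap[-2,2]^2$. For $x\in T$ and $\kappa\in\mathcal K$ define
$$\begin{aligned}
U_{\{t\}}(x,\kappa)&=|a_t(x)-\kappa\cdot b_t(x)|,\\
V_I(x,\kappa)&=\min_{\kappa'\in\mathcal K}\bigl\{|\kappa-\kappa'|\,w_{\tau(I)}(x)+U_I(x,\kappa')\bigr\},\\
U_I(\cdot,\kappa)&=\sum_{I'\text{ child of }I}P_{\tau(I),\tau(I')}*V_{I'}(\cdot,\kappa)\qquad(|I|>1).
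\end{aligned}$$
Finally, set $\operatorname{Est}(\mu)=\sum_xV_{\{0,\dots,L\}}(x,0)$.

**Theorem 3.1.** *For large $n$,*
$$c\|\mu\|\le\operatorname{Est}(\mu)\le Ckq\sqrt L\log L\,\|\mu\|.$$

### 3.2 The estimator dominates the metric

Let $f$ be 1-Lipschitz with $f(0)=0$. Put $g_t=f-E_{t+1}*f$ for $t<L$, and $g_L=f$. Then $|g_t|\le C2^t$, and telescoping gives
$$\langle f,\mu\rangle=\sum_t2^{-t}\langle g_t,a_t\rangle. \tag{3.4}$$
The next lemma bounds the effect of a constant $\kappa$ independently of the length of the band.

**Lemma 3.2.** *For every band $I$ with top $\tau$ and every $x\in T$,*
$$\Bigl|\sum_{t\in I}P_{\tau,t}*(2^{-t}g_tb_t)(x)\Bigr|\le Cw_\tau(x).$$

*Proof.* Put $\phi_t(y)=P_{\tau,t}(x-y)$, so that $\phi_t=E_{t+1}*\phi_{t+1}$. By the definition of $w$,
$$\sum_{t\le\tau}\langle\phi_t,|a_t|\rangle=w_\tau(x),\qquad \langle\phi_t,v_t\rangle\le\langle\phi_t,w_t\rangle\le w_\tau(x). \tag{3.5}$$
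For $t<\tau$, the function $\log\phi_t$ is $2^{-\tau}$-Lipschitz. It follows that
$$\sum_yE_{t+1}(y-z)\,|\phi_{t+1}(y)-\phi_t(z)|\le C2^{t-\tau}\phi_t(z). \tag{3.6}$$
Indeed, the left side is always at most $2\phi_t(z)$, which suffices for $t\ge\tau-2$. For smaller $t$, (3.2) bounds it by $C2^{t-\tau}\phi_{t+1}(z)$, and Jensen's inequality gives $\phi_{t+1}(z)\le C\phi_t(z)$.

The term $t=\tau$ of the sum is bounded by (3.3). Fix a coordinate $i$ and put $G=\nabla_if$, so that $|G|\le1$. For $t<\tau$, the product rule shows that the term of index $t$ is
$$\langle\nabla_i(\phi_tg_t),v_t\rangle=\langle\phi_tv_t-E_{t+1}*(\phi_tv_t),G\rangle+O(2^{t-\tau})\,w_\tau(x).$$
Since $v_{t+1}=E_{t+1}*w_t$, inequality (3.6) gives
$$\|E_{t+1}*(\phi_tv_t)-\phi_{t+1}v_{t+1}\|_1\le\langle\phi_t,|a_t|\rangle+C2^{t-\tau}\langle\phi_t,w_t\rangle.$$
The terms $\langle\phi_tv_t-\phi_{t+1}v_{t+1},G\rangle$ telescope. Both the boundary terms and the summed errors are $O(w_\tau(x))$ by (3.5). ∎

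*Proof of the lower bound in Theorem 3.1.* Let
$$R_I(\cdot,\kappa)=\sum_{t\in I}P_{\tau(I),t}*\bigl(2^{-t}g_t(a_t-\kappa\cdot b_t)\bigr).$$
For singletons, $|R_I|\le CU_I$. By Lemma 3.2,
$$|R_I(x,\kappa)-R_I(x,\kappa')|\le C|\kappa-\kappa'|\,w_{\tau(I)}(x).$$
Hence $|R_I|\le CU_I$ implies $|R_I|\le CV_I$ with the same constant. Also $R_I=\sum_{I'}P_{\tau(I),\tau(I')}*R_{I'}$, summed over the children of $I$. Induction now gives $|R_I|\le CV_I$ for every band. At the root band, set $\kappa=0$, sum over $x$ and use (3.4). ∎

### 3.3 The martingale bound

*Proof of the upper bound in Theorem 3.1.* Choose $F:T\to\mathbb R^2$ with $\sum_i\nabla_i^*F_i=\mu$ and $\|F\|_1=\|\mu\|$. Define
$$F_t=P_{t,0}*F,\qquad H_t=P_{t,0}*|F|,\qquad W_t=w_t+H_t,\qquad \pi_t=(\pi_t^F,\pi_t^H)=\frac{(F_t,H_t)}{W_t},$$
with $0/0=0$. Then $W_t=E_t*W_{t-1}+|a_t|$ for $t\ge1$.

Run a Markov chain downward in $t$, starting from the finite measure $W_L$. From $(t,x)$ it moves to $(t-1,y)$ with probability $E_t(x-y)W_{t-1}(y)/W_t(x)$. With the remaining probability $|a_t(x)|/W_t(x)$ it is killed. Write $\mathbf E$ for integration against the path measure, whose total mass is at most $CL\|\mu\|$.

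Set $\pi_t=0$ after killing. Along the chain, $\pi_t$ is then a martingale with $|\pi_t|\le2$ and $\mathbf E|\pi_t|\le2\|\mu\|$. Along any fixed subsequence of times, its square function $S$ is at most $4\sqrt L$. Integrate Burkholder's inequality over $1/L\le u\le4\sqrt L$, and use the total mass for $u<1/L$. This gives $\mathbf ES\le C\log L\,\|\mu\|$. By Cauchy–Schwarz, along every such subsequence,
$$\mathbf E\sum|\Delta\pi|\le C\sqrt L\log L\,\|\mu\|. \tag{3.7}$$

Choose $\lambda$ uniformly in $[1/3,2/3]$, and let
$$\kappa(\pi)=\frac{\pi^F}{1-\pi^H}\,\mathbf 1[\pi^H\le\lambda].$$
Then $|\kappa|\le2$ and $\mathbb E_\lambda|\kappa(\pi)-\kappa(\pi')|\le C|\pi-\pi'|$.

In the minimum defining $V_I(x,\cdot)$, choose $\kappa'=\kappa(\pi_{\tau(I)}(x))$. There are at most $2(L+1)$ bands, so by (3.3) rounding these choices to $\mathcal K$ costs $O(\|\mu\|)$. Unrolling the recursion leaves three kinds of terms.

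*The root.* It costs at most $\|F_L\|_1\le\|\mu\|$.

*Changes of $\kappa$.* The chain is at $x$ at time $\tau$ and at $y$ at time $\tau'\le\tau$ with measure $P_{\tau,\tau'}(x-y)W_{\tau'}(y)$. Since $w\le W$, a child $I'$ of $I$ costs at most $C\,\mathbf E|\pi_{\tau(I)}-\pi_{\tau(I')}|$ on average over $\lambda$. Expand this difference along the tops of the bands in the generation of $I'$. Each increment is used at most $q$ times. Each of the $k$ generations therefore costs at most $Cq$ times the right side of (3.7).

*Residuals.* At $t=0$ the cost is $\|a_0\|_1\le2\|\mu\|$. Let $t\ge1$ and $\kappa=\kappa(\pi_t(x))$. If $\pi_t^H(x)\le\lambda$, then (3.1) gives
$$\begin{aligned}
|a_t(x)-\kappa\cdot b_t(x)|&\le2\sum_yE_t(x-y)\,|F_{t-1}(y)-\kappa w_{t-1}(y)|\\
&\le C\sum_yE_t(x-y)W_{t-1}(y)\,|\pi_{t-1}(y)-\pi_t(x)|.
\end{aligned}$$
The second inequality holds because $\pi^F-\kappa(1-\pi^H)$ vanishes at $\pi=\pi_t(x)$. If instead $\pi_t^H(x)>\lambda$, the residual is $|a_t(x)|$. This is exactly the mass killed at $(t,x)$, and killing changes $\pi$ by at least $1/3$. In both cases the residuals sum to at most $C\,\mathbf E\sum_t|\pi_t-\pi_{t-1}|$, and (3.7) applies. ∎

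## 4 Random Fourier features

### 4.1 Sketching sums

Fix $k$. Implied constants and exponents may now depend on $k$.

**Definition 4.1.** Let $d\le2^{O(L)}$. A function $g:\mathbb R^d\to\mathbb R$ is *sketchable* if it is positively homogeneous, is $L^{O(1)}$-Lipschitz for $\ell_1$, and has the following property for every constant $c$. There is a random integer matrix $S$ such that, for each $x\in\mathbb Z^d$ with $\|x\|_\infty\le2^{cL}$, the vector $Sx$ determines $g(x)$ within $L^{-c}\|x\|_1$ with probability $1-L^{-c}$. The number of rows, entry length, seed length and work space are $L^{O_c(1)}$.

The identity on $\mathbb R$ and the $\ell_1$ norm are sketchable. So is a positively homogeneous, $L^{O(1)}$-Lipschitz function of $L^{O(1)}$ uniformly sketchable functions on separate blocks of variables, since each block can be sketched separately.

**Lemma 4.2.** *If $g$ is sketchable and $N\le2^{O(L)}$, then $(x_1,\dots,x_N)\mapsto\sum_ig(x_i)$ is sketchable.*

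*Proof.* Rescale so that $g$ is 1-Lipschitz, and assume $x\neq0$. An independent $\ell_1$ sketch supplies $M$ with $\|x\|_1\le M\le2\|x\|_1$. Let $\eta$ be a power of two of order $L^{-c'}$, with $c'$ large.

For $0\le j\le\lceil\log_2(N/\eta)\rceil$, put $\tau_j=2^{-j}M$ and
$$g_j(y)=g(y)\max\bigl\{0,\,1-|\log_2(\|y\|_1/\tau_j)|\bigr\}.$$
Each $g_j$ is $O(1)$-Lipschitz, is bounded by $2\tau_j$, and vanishes unless $\tau_j/2<\|y\|_1<2\tau_j$. Moreover $\sum_{i,j}g_j(x_i)$ is within $\eta M$ of $\sum_ig(x_i)$.

For any set $B$ of indices,
$$\Bigl|g_j\Bigl(\sum_{i\in B}x_i\Bigr)-\sum_{i\in B}g_j(x_i)\Bigr|\le\frac C{\tau_j}\sum_{\substack{i,i'\in B\\ i\ne i'}}\|x_i\|_1\|x_{i'}\|_1. \tag{4.1}$$
To see this, let $\sigma=\sum_{i\in B}\|x_i\|_1$, and let $\sigma'$ be the same sum without its largest term. If $\sigma\le\tau_j/2$, the left side vanishes. Otherwise the left side is $O(\sigma')$, while the double sum is at least $\sigma\sigma'$.

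Choose $B$ by pairwise independent sampling at rate $p_j=\eta2^{-j}$. This rate does not depend on $M$. Put $y=\sum_{i\in B}x_i$. By (4.1), $g_j(y)/p_j$ estimates $\sum_ig_j(x_i)$ with bias $O(\eta M)$. It is bounded by $2M/\eta$, so the average of $\eta^{-6}$ independent copies is within $\eta M$ of its mean with probability $1-4\eta^2$.

Each $y$ is linear in $x$. Sketch both $g(y)$ and $\|y\|_1$ with error at most $\eta^{10}\|y\|_1$ and failure probability at most $\eta^{10}$. This determines $g_j(y)$ within $O(\eta^{10}\tau_j)$, because the cutoff is correctly computed as zero when $\|y\|_1>4\tau_j$. Summing over the $O(L)$ values of $j$ proves the lemma. ∎

### 4.2 From the estimator to characters

**Proposition 4.3.** *Let $\mu$ be an integer measure of total mass zero on the grid, with entries $n^{O(1)}$. A random integer linear map of $\mu$, with $L^{O(1)}$ rows, entry length, seed length and work space, determines $\|\mu\|$ within a factor $O(q\sqrt L\log L)$ with probability $2/3$.*

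*Proof.* Call a field $h$ on $T$, depending on $\mu$, *good* if $h(x)=g(\Lambda_x\mu)$ for one sketchable function $g$ and linear maps satisfying $\sum_x\|\Lambda_x\mu\|_1\le L^{O(1)}\|\mu\|$.

The fields $a_t$ are good by (3.3). Concatenating the linear maps shows that goodness is preserved by positively homogeneous, $L^{O(1)}$-Lipschitz functions of $L^{O(1)}$ fields. It is also preserved by convolution with a kernel $P$ of bounded $\ell_1$ norm. For $P\ge0$ this follows from Lemma 4.2, since
$$(P*h)(x)=\sum_yg\bigl(P(y)\Lambda_{x-y}\mu\bigr).$$
A signed kernel is a difference of two nonnegative ones.

All of $w_t$, $b_t$, $U_I(\cdot,\kappa)$ and $V_I(\cdot,\kappa)$ arise from the $a_t$ by $O(k)$ nested operations of these kinds. A final use of Lemma 4.2 gives $\operatorname{Est}(\mu)=g(\Lambda\mu)$, where $g$ is sketchable and $\|\Lambda\mu\|_1\le L^{O(1)}\|\mu\|$.

Round the entries of $\Lambda$ to $c'L$ binary places, with $c'$ large, and rescale to integers. Since $\|\mu\|_1\le2\|\mu\|$, rounding and sketching together change the estimate by $o(\|\mu\|)$. Theorem 3.1 then gives the stated factor. Each entry of $\Lambda$ is a product of boundedly many values of explicit convolutions of at most $L$ kernels. It can be evaluated to the required precision by nested summation in space $L^{O(1)}$. ∎

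*Proof of Theorem 1.1 and Corollary 1.3(1).* Take $k>1/\delta$. Then $q\sqrt L\log L=o((\log n)^{1/2+\delta})$. A linear sketch can be maintained under insertions and deletions, which proves the streaming statement.

For diagrams, apply the proposition to $\mu=\gamma-\gamma^{\mathsf T}$, where $\gamma=\alpha-\beta$, and use (2.1). Each row of the sketch gives an integer functional $\langle\gamma,s_r\rangle$. Choose $Q\le2^{L^{O(1)}}$ larger than twice every possible absolute value of these functionals. The character with parameter $\theta=2\pi s_r/Q$ then determines $\langle\gamma,s_r\rangle$. ∎

## 5 A hidden drift

Fix an integer $k\ge1$ and let $J=2^m$. Asymptotic notation refers to $m\to\infty$. We define two processes, indexed by $\omega\in\{0,1\}$, at times $0\le t<J$.

### 5.1 Construction

For $t\ge1$, let $2^{i(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{i(t)}$. Let
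$$\mathcal O(t)=\{t,t^-,t^{--},\dots\}\setminus\{0\}=\{a\ge1:a\le t<a+2^{i(a)}\}.$$
The intervals $(a^-,a]$ with $a\in\mathcal O(t)$ partition $(0,t]$.

Put $M_{t,r}=\lceil2^{i(t)/2}\rceil m^{4(k-r)}$ for $0\le r\le k$. The *noise* consists of independent uniform integers $\xi_{t,r}\in[-M_{t,r},M_{t,r}]$, for $0\le r<k$. Let $u_{t,r}$ be the sum $\sum_{t^-<s<t}\xi_{s,r}$, clipped to $[-m^2M_{t,r},m^2M_{t,r}]$. Define
$$Z_{t,k}=\omega\mathbf 1[t\text{ odd}],\qquad Z_{t,r}=u_{t,r}+\xi_{t,r}+Z_{t,r+1},\qquad y_t=\sum_{a\in\mathcal O(t)}Z_{a,0}.$$

For $0\le r<k$, *test $r$ at $t$* passes if
$$|\xi_{t,r}+Z_{t,r+1}|\le M'_{t,r}:=M_{t,r}-2m^2M_{t,r+1}.$$
Time $t$ is *marked* if all tests at all $a\in\mathcal O(t)$ pass. The observation $o_t$ is $y_t$ if $t$ is marked, and a blank symbol $*$ otherwise.

If all tests above $r$ at $t$ pass, then $|Z_{t,r+1}|\le2m^2M_{t,r+1}$. This gives the following rejection property.

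> **(R)** Condition on all the noise except $\xi_{t,r}$, and suppose the tests above $r$ at $t$ pass. Then test $r$ passes with the fixed probability $(2M'_{t,r}+1)/(2M_{t,r}+1)\ge1-2/m^2$. Given that it passes, $Z_{t,r}-u_{t,r}$ is a uniform integer in $[-M'_{t,r},M'_{t,r}]$.

Let $Y_t=\sum_{s\le t}\sum_r\xi_{s,r}$, which is a martingale, and put $\bar y_t=Y_t+\omega\mathbf 1[t\text{ odd}]$.

**Lemma 5.1.** *For large $m$ and every $t$, we have $|y_t|,|\bar y_t|\le J^2$ and*
$$\mathbb P(t\text{ is unmarked})\le\frac{2k}m,\qquad \mathbb P(y_t\ne\bar y_t)\le J^{-4},\qquad \mathbb E|\bar y_t|\le\sqrt J\,m^{4k+1}.$$

*Proof.* The deterministic bounds follow from the ranges of the variables. The first probability bound follows from (R), since $|\mathcal O(t)|\le m$.

Grouping the times $s$ by $i(s)$ gives $\sum_{t^-<s<t}M_{s,r}^2\le2mM_{t,r}^2$. By Hoeffding's inequality, each clipping takes effect with probability at most $2e^{-m^3/4}$. Without clipping, $y_t=\bar y_t$. The same grouping gives $\mathbb EY_t^2\le2kJm^{8k+1}$. ∎

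### 5.2 Observers of bounded depth

For $0\le r<k$, let $\zeta_{a,r}=Z_{a,r}$ if tests $r,\dots,k-1$ at $a$ pass, and let $\zeta_{a,r}=*$ otherwise. Define
$$S_r(t)=\Bigl((\xi_{s,j})_{s\le t,\ j<r},\ (\zeta_{a,r})_{a\in\mathcal O(t)}\Bigr).$$
The observation $o_t$ is a function of $S_0(t)$, and $S_{r-1}(t)$ is a function of $S_r(t)$. Neither function depends on $\omega$.

**Lemma 5.2.** *For $s>t$ and $1\le r<k$, the conditional law of $S_{r-1}(s)$ given the noise up to time $t$ is a function of $S_r(t)$ that does not depend on $\omega$. The unconditional law of $S_{k-1}(s)$ does not depend on $\omega$.*

*Proof.* Every $a\in\mathcal O(s)$ with $a\le t$ lies in $\mathcal O(t)$. For such $a$, the statistic $S_r(t)$ determines $\zeta_{a,r-1}$.

Now condition on all the noise except the variables $\xi_{a,j}$ with $a\in\mathcal O(s)$, $a>t$ and $j\ge r-1$. This fixes every $u_{a,j}$ with $a\in\mathcal O(s)$, because the open intervals $(a^-,a)$ avoid $\mathcal O(s)$. The remaining variables $\zeta_{a,r-1}$ are conditionally independent.

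Apply (R) successively to tests $k-1,\dots,r-1$. Each $\zeta_{a,r-1}$ is blank with a fixed probability, and otherwise equals $u_{a,r-1}$ plus a uniform variable of fixed range. Finally, $u_{a,r-1}$ depends only on noise of index $r-1$, which is either recorded in $S_r(t)$ or drawn after time $t$. This proves the first statement. The same argument with $t=0$ and $r=k$ proves the second. ∎

Next run the process on a finite rooted tree of depth $J-1$. Each node of depth $t\ge1$ receives an independent copy of $(\xi_{t,r})_r$. The quantities $y_v$, $\bar y_v$, $o_v$ and $S_r(v)$ are computed along the path to $v$.

For a set $W$ of nodes, let $\overline W$ be its closure under taking lowest common ancestors. The *height* of $W$ is the largest number of elements of $\overline W$ on one path from the root.

**Proposition 5.3.** *If $W$ has height at most $k$, the law of $(o_v)_{v\in\overline W}$ does not depend on $\omega$.*

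*Proof.* Consider a closed set with top element $v$ and height at most $r+1$, where $r<k$. We claim that the conditional law of its observations, given the noise on the path to $v$, is a function of $S_r(v)$ that does not depend on $\omega$.

For $r=0$ the set is $\{v\}$ and the claim is clear. In general, removing $v$ leaves closed sets of height at most $r$ in distinct child subtrees. These are conditionally independent. Apply the induction hypothesis at the top of each one, and then Lemma 5.2.

The case $r=k-1$ and the second statement of Lemma 5.2 finish the proof. ∎

## 6 The hard virtual diagrams

### 6.1 Random trees

Fix $0<\delta\le1/2$. Let $\ell=\lceil J^\delta\rceil$ and $N=2^{8m+2+(m+1)\ell}$. For every dyadic subinterval $I$ of $\{0,\dots,J-1\}$, draw $U_I$ uniformly from $[0,\ell]$, independently. The *shape* is the sequence
$$c_t=\Bigl\lfloor\sum_{s=1}^t\Bigl(8m+1+\sum_{I\ni s}U_I\Bigr)\Bigr\rfloor .$$
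Put $B_t=2^{c_t-c_{t-1}}\in[J^8,N]$ and $\mu_t=N^J2^{-c_t}$. These are integer powers of two.

Take the tree of depth $J-1$ in which each internal node has $2N$ children, labeled by $(j,\sigma)\in\{0,\dots,N-1\}\times\{\pm1\}$. Write $|v|$ for depth and $\varnothing$ for the root. Run the process of Section 5 on this tree. Give each node an independent uniform sign $\varepsilon_v$. Put $b_v=\varepsilon_v$ if $v$ is marked, and $b_v=0$ otherwise.

The root is *alive*. An alive node $v$ of depth $t\le J-2$ splits $\{0,\dots,N-1\}$ into $B_{t+1}$ equal intervals. Independently in each interval, it chooses one alive child, with $j$ uniform and with an independent $\sigma$ of mean $b_v$.

Given the shape, a fixed node of depth $t$ is alive with probability $2^{c_t}(2N)^{-t}$. Put $a_v=b_vy_v$ for alive nodes and $a_v=0$ for the others.

### 6.2 Placement in the plane

Let $d_t=(4NJ^4)^{J-t}$ and $\Omega=N^Jd_0$, and assume $n\ge J^4\Omega$. On $\{0,\dots,d_0-1\}$ define the square waves $\psi_t(x)=(-1)^{\lfloor x/d_t\rfloor}$. To a node $v$ with labels $(j_i,\sigma_i)_{i\le t}$ associate
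$$g_v=\prod_{i\le t}(1+\sigma_i\psi_i),\qquad \operatorname{row}(v)=2d_0+\sum_{i\le t}4j_id_{i+1}.$$
The function $g_v$ is nonnegative, is constant on its support, and has sum $d_0$.

For a function $\phi$ on $\{0,\dots,d_0-1\}$, define $[\phi]_v$ by
$$\langle f,[\phi]_v\rangle=\sum_x\phi(x)\bigl(f(x+1,\operatorname{row}(v))-f(x,\operatorname{row}(v))\bigr).$$
Then $\|[\phi]_v\|\le\|\phi\|_1$. The hard virtual diagram is
$$\gamma=\sum_{|v|\le J-2}\mu_{|v|}a_vz_v,\qquad z_v=[g_v\psi_{|v|+1}]_v .$$

**Proposition 6.1.** *With probability $1-o(1)$, we have $\|\gamma\|\le\Omega\sqrt J\,m^{4k+2}$ when $\omega=0$, and $\|\gamma\|\ge\Omega J/8$ when $\omega=1$.*

*Proof.* Summing over the alive nodes of depth $t$, put
$$\Phi_t=\mu_t\sum_v\bar y_v[g_v]_v,\qquad R_t=\mu_t\sum_v[g_v]_v.$$

*Telescoping.* Fix an alive node $v$ of depth $t\le J-2$. Consider the sum over its alive children
$$\mu_{t+1}\sum_{v'}\bigl(\bar y_{v'}-\omega(-1)^t\bigr)[g_{v'}]_{v'}.$$
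Each $[g_{v'}]_{v'}$ has $\ell_1$ norm at most $2d_0/d_{t+1}$, and its row is within $d_{t+1}J^{-4}$ of the row of $v$. Moving the sum to the row of $v$ therefore costs $O(J^{-2})\mu_td_0$.

After the move, the sum equals $\mu_t[g_v(X+X'\psi_{t+1})]_v$. Here $X$ and $X'$ are averages of at least $J^8$ conditionally independent variables of size $O(J^2)$, with means $\bar y_v$ and $b_v\bar y_v$. Replacing them by $\bar y_v$ and $a_v$ costs $O(J^{-2})\mu_td_0$ on average, by the variance bound and Lemma 5.1.

Summing over $v$ and $t$, and using $\Phi_0=0$, we obtain
$$\mathbb E\Bigl\|\gamma-\Phi_{J-1}-\omega\sum_{t=1}^{J-1}(-1)^tR_t\Bigr\|=O(\Omega/J). \tag{6.1}$$
Lemma 5.1 gives $\mathbb E\|\Phi_{J-1}\|\le\Omega\sqrt J\,m^{4k+1}$. Markov's inequality proves the case $\omega=0$.

*A test function.* Set $G_\varnothing=0$. Give all children of an alive node $v$ of depth $t$ the value $G_v^+$, where $G_v^+=(-1)^{t+1}$ if $v$ is marked and $G_v^+=G_v$ otherwise. Define
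$$s_v(x)=\sum_{x'<x,\ x'\in\operatorname{supp}g_v}\psi_{t+1}(x'),\qquad \kappa_v(y)=\min\Bigl\{1,\Bigl(2-\frac{|y-\operatorname{row}(v)|}{d_{t+1}}\Bigr)_+\Bigr\},$$
$$f(x,y)=\sum_{v\text{ alive},\ |v|\le J-2}(G_v^+-G_v)\,b_v\,s_v(x)\,\kappa_v(y).$$
We have $0\le s_v\le d_{t+1}$, and $f$ vanishes on the diagonal.

The cutoffs of distinct alive nodes of equal depth are positive on disjoint sets. Each cutoff equals $1$ on the supports of the cutoffs of its descendants. Along a vertical unit edge at most one cutoff changes, so $f$ changes by at most $2$.

Along a horizontal unit edge at $(x,y)$, the contributing nodes are those with $\kappa_v(y)>0$ and $x\in\operatorname{supp}g_v$. They form a path from the root. A node $v$ followed on this path by $v'$ contributes exactly $G_{v'}-G_v$, because $\psi_{|v|+1}(x)=b_v$ when $v$ is marked. These terms telescope, and the last node contributes at most $2$. Thus $f$ is 3-Lipschitz.

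On the row of an alive node $v$, the proper ancestors of $v$ contribute the slope $G_v$ on $\operatorname{supp}g_v$. The slopes contributed by $v$ and its descendants sum to zero there. Hence $\langle f,[g_v]_v\rangle=d_0G_v$.

Now $(-1)^{|v|}G_v=1$ whenever the parent of $v$ is marked. By Lemma 5.1 and Markov's inequality,
$$\Bigl\langle f,\sum_{t=1}^{J-1}(-1)^tR_t\Bigr\rangle\ge\Omega J/2$$
with probability $1-o(1)$. Together with (6.1), this proves the case $\omega=1$. ∎

## 7 Heat flow and the lower bound

Fix $C>0$ and $0<\delta\le1/2$. Put
$$L=\log_2n,\qquad h=\lceil(2C+12)/\delta\rceil,\qquad k=2h+3.$$
Choose the largest $J=2^m$ with $J^4\Omega\le n$. Then $L$ has order $J^{1+\delta}\log J$, so $L\le J^2$ for large $n$.

### 7.1 The kernel of a summary

Consider the continuous-time random walk on $K(X_n,A)$ that jumps by each of $\pm2^jz_u$ at rate
$$\frac{N^J}{2L^2\,2^j(2N)^{|u|}},\qquad |u|\le J-2,\quad1\le2^j\le N^J.$$
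Its Fourier symbol is $\lambda(\theta)=L^{-2}N^Jw_\varnothing(\theta)$, where
$$w_v(\theta)=\sum_u(2N)^{|v|-|u|}\sum_j2^{-j}\bigl(1-\cos(2^j\langle z_u,\theta\rangle)\bigr).$$
Here $u$ ranges over $v$ and its descendants, subject to $|u|\le J-2$. The weights $w_v$ do not depend on the shape.

Let $\eta$ be the position of this walk at an independent uniform time $\tau\in[0,1]$. Since $\|z_u\|\le d_0$, we have $\mathbb E\|\eta\|\le\Omega$.

Identify diagrams with multiplicities below $n$ with the group $\mathsf G=(\mathbb Z/n\mathbb Z)^{X_n\setminus A}$. Choose $\alpha\in\mathsf G$ uniformly and independently, and set
$$\beta=\alpha+\eta+\gamma\pmod n.$$
Some coordinate wraps around with probability at most $\mathbb E\|\eta+\gamma\|_1/n=O(J^3\Omega/n)=o(1)$. By Proposition 6.1, with probability $1-o(1)$,
$$\rho(\alpha,\beta)\le2\Omega\sqrt J\,m^{4k+2}\ \ \text{if }\omega=0,\qquad \rho(\alpha,\beta)\ge\Omega J/9\ \ \text{if }\omega=1. \tag{7.1}$$

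**Lemma 7.1.** *Let $\mathsf s$ be a deterministic summary of size $L^C$. Given $\gamma$, the density of $(\tau,\mathsf s(\alpha),\beta)$ is $\Psi(\gamma)^2$, where*
$$\Psi(\gamma)=\sum_{\theta\in\widehat{\mathsf G}}\overline{\chi_\theta(\gamma)}\,\Psi_\theta$$
*and the functions $\Psi_\theta$ are orthogonal. The probability measure $\nu(\theta)=\|\Psi_\theta\|_2^2$ satisfies $\int\lambda\,d\nu\le L^C$.*

Thus $\Psi$ is the feature map of a translation-invariant kernel with spectral measure $\nu$, as in [12], and this measure has small energy.

*Proof.* Let $f_{t,z}(x)$ be the probability that $\mathsf s(\alpha)=z$ and $\alpha+\eta=x$ in $\mathsf G$, given $\tau=t$. Define
$$\Psi(\gamma)(t,z,x)=\sqrt{f_{t,z}(x-\gamma)}.$$
Let $\Psi_\theta$ be the Fourier components of $\Psi(0)$ in the variable $x$. This gives the stated expansion.

The mutual information $H(t)$ between $\mathsf s(\alpha)$ and $\alpha+\eta$, given $\tau=t$, is nonnegative, and $H(0)\le L^C\ln2$. Write $r(\zeta)$ for the jump rates. Differentiating along the heat flow gives
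$$-H'(t)=\tfrac12\sum_{z,x,\zeta}r(\zeta)\bigl(f_{t,z}(x+\zeta)-f_{t,z}(x)\bigr)\ln\frac{f_{t,z}(x+\zeta)}{f_{t,z}(x)}.$$
Apply the inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ and Plancherel's theorem, and integrate over $t\in[0,1]$. The result is $4\int\lambda\,d\nu\le H(0)$. ∎

### 7.2 Polynomials of bounded height

A *monomial on $W$* is a product $\prod_{u\in W}\phi_u(a_u)$, where the $\phi_u$ are complex functions with $\phi_u(0)=0$. Its height is the height of $W$.

**Lemma 7.2.** *Fix the shape. The expectation of a product of two monomials of height at most $h+1$ does not depend on $\omega$.*

*Proof.* Let the monomials be on $W$ and $W'$. Their product is a monomial on $V=W\cup W'$.

Suppose $v\in\overline V\setminus(\overline W\cup\overline{W'})$. Below $v$, the elements of $W$ lie in one child subtree and those of $W'$ lie in another. Hence no further node of this kind lies below $v$. So $V$ has height at most $2(h+1)+1=k$.

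The product vanishes unless all nodes of $V$ and all their ancestors are alive. Its expectation is zero if two required siblings lie in the same interval. Otherwise, conditionally on the noise, it factors over the required nodes $v$ into terms
$$\mathbb E_{\varepsilon_v}\Bigl[\phi_v(b_vy_v)\prod_{v'}\frac{B_{|v|+1}}{2N}(1+\sigma_{v'}b_v)\Bigr].$$
Here $v'$ ranges over the required children, and $\phi_v$ is omitted when $v\notin V$.

If $v\notin\overline V$, there is exactly one required child, and the factor is constant. If $v\in\overline V$, the factor is a function of $o_v$. Proposition 5.3 applies. ∎

### 7.3 Characters of small energy

**Proposition 7.3.** *Suppose $\lambda(\theta)\le L^{C+1}$. For every shape there is a sum $\widetilde\chi_\theta$ of monomials of height at most $h+1$, chosen independently of $\omega$, such that*
$$\mathbb E\,|\chi_\theta(\gamma)-\widetilde\chi_\theta|^2=o(1).$$
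*The expectation includes the shape, and the bound is uniform in $\theta$ and $\omega$.*

*Proof.* Write $\chi_\theta(\gamma)=\prod_v\chi_v$, where $\chi_v=\chi_\theta(\mu_{|v|}a_vz_v)$. For a node of depth $t$ put
$$p_v=J^4\bigl(1-\cos(\mu_t\langle z_v,\theta\rangle)\bigr),\qquad E_v=J^4\mu_tw_v.$$
At depth $J-1$, both are taken to be zero. From the definitions,
$$E_v\ge p_v+\frac{B_{t+1}}{2N}\sum_{v'\text{ child of }v}E_{v'}. \tag{7.2}$$
Moreover, $\mathbb P(v\text{ alive}\mid\text{shape})\,E_v=J^4N^J(2N)^{-t}w_v$ does not depend on the shape, and
$$\sum_v\mathbb P(v\text{ alive}\mid\text{shape})\,E_v\le J^5L^2\lambda(\theta)\le J^{2C+11}. \tag{7.3}$$

Given the shape, every fixed set $V$ of nodes satisfies
$$\Bigl|\mathbb E\prod_{v\in V}\chi_v-1\Bigr|\le\mathbb E\sum_{v\in V\text{ alive}}p_v. \tag{7.4}$$
To prove this, order the nodes by depth and telescope the product. The sign $\varepsilon_v$ is independent of the earlier factors and of whether $v$ is alive. Averaging over it and using $1-\cos(a\phi)\le a^2(1-\cos\phi)$ for integer $a$ gives (7.4). The same argument works inside a subtree, conditionally on its root being alive and on the noise along the path to that root.

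**Step 1: pruning.** Let $\Theta=2^{m^2}$. Call a node $v$

- *light* if $E_v<\Theta^{-4}$, and *heavy* otherwise;
- *huge* if $E_v>\Theta$;
- *crowded* if its path from the root, including $v$, contains at least $h$ nonroot nodes that are heavy but not huge.

By (7.3), some huge node is alive with probability at most $J^{2C+11}/\Theta=o(1)$.

Fix $v$ and depths $0=t_0<t_1<\dots<t_h\le|v|$. For the ancestor of $v$ at depth $t_i$ to be heavy but not huge, the sum defining $c_{t_i}$ must lie in a fixed interval of length $5m^2+1$.

Choose a dyadic interval $I_i\subset(t_{i-1},t_i]$ with $|I_i|\ge(t_i-t_{i-1})/4$. The variable $U_{I_i}$ enters that sum with coefficient $|I_i|$, and it does not enter the earlier sums. Condition on all the other variables and reveal $U_{I_1},\dots,U_{I_h}$ in order. All $h$ conditions hold with probability at most
$$\prod_{i=1}^h\frac{4(5m^2+1)}{\ell\,(t_i-t_{i-1})}.$$
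Summing over the depths shows that $v$ is crowded with probability $O(m^3/\ell)^h=o(J^{-2C-11})$.

Remove all crowded nodes, all huge nodes, and their descendants. For a retained node $v$, let $X_v$ be the product of $\chi_u$ over the retained nodes of its subtree. Put $X_v=1$ for removed nodes and for nodes of depth $J-1$. Since $|z-1|^2=2\operatorname{Re}(1-z)$ when $|z|=1$, inequalities (7.3) and (7.4) give
$$\mathbb E|\chi_\theta(\gamma)-X_\varnothing|^2=o(1). \tag{7.5}$$

**Step 2: linearization.** Put $\widetilde X_v=1$ for removed nodes and for nodes of depth $J-1$. For the other nodes, define recursively over the children $v'$
$$\widetilde X_v=\begin{cases}\chi_v\prod_{v'}\widetilde X_{v'}&\text{if }v\text{ is heavy},\\[2pt] 1+(\chi_v-1)+\sum_{v'}(\widetilde X_{v'}-1)&\text{if }v\text{ is light}.\end{cases}$$
Then $\widetilde\chi_\theta:=\widetilde X_\varnothing$ is a sum of monomials $\prod_{u\in W}(\chi_u-1)$. In each of them, any two distinct elements of $W$ have a heavy lowest common ancestor. A retained path contains at most $h$ heavy nodes, counting the root. Hence these monomials have height at most $h+1$.

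**Step 3: the error.** Let $\mathbb E_v$ denote expectation given the shape, given that $v$ is alive, and given any noise on the path to $v$. We claim that for $|v|=t$,
$$\bigl|\mathbb E_v|\widetilde X_v|^2-1\bigr|\le\epsilon_tE_v,\qquad \bigl|\mathbb E_v\widetilde X_v\overline{X_v}-1\bigr|\le\epsilon_tE_v,\qquad |\mathbb E_v\widetilde X_v-1|\le\vartheta_tE_v. \tag{7.6}$$
Here $\epsilon_{J-1}=0$, $\vartheta_{J-1}=1$, and
$$\epsilon_t=\Gamma\epsilon_{t+1}+O(\Theta^{-2}),\qquad \vartheta_t=\Gamma\vartheta_{t+1},\qquad \Gamma=\exp(2\Theta^{-1/2}).$$
For large $m$ these recursions give $\epsilon_t\le\Theta^{-3/2}$ and $\vartheta_t\le2$.

We argue by downward induction, and we may assume $v$ is retained. Condition also on $\varepsilon_v$. The alive children, indexed by their intervals $i\ge1$, give independent pairs $(X_i,\widetilde X_i)$. Let $\Sigma$ be the conditional expectation of the sum of $E_{v'}$ over the alive children. By (7.2), $\Sigma\le2E_v$, and the average of $\Sigma$ over $\varepsilon_v$ is at most $E_v-p_v$.

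*Suppose $v$ is heavy.* Then $E_v\le\Theta$. The first two expectations in (7.6) factor over the children, so each differs from $1$ by at most
$$e^{\epsilon_{t+1}\Sigma}-1\le\Gamma\epsilon_{t+1}\Sigma.$$
Since $|\mathbb E\widetilde X_i|^2\le\mathbb E|\widetilde X_i|^2$, telescoping gives $|\prod_i\mathbb E\widetilde X_i-1|\le\Gamma\vartheta_{t+1}\Sigma$. After averaging over $\varepsilon_v$, the factor $\chi_v$ adds at most $p_v$. This proves (7.6) at $v$.

*Suppose $v$ is light.* The third bound follows by linearity. For the other two, include the index $i=0$ with $X_0=\widetilde X_0=\chi_v$, and put
$$q_i=1-\mathbb E\overline{X_i},\qquad \tilde q_i=1-\mathbb E\widetilde X_i.$$
Then $|q_0|,|\tilde q_0|\le\sqrt{2E_v}$. By (7.2), (7.4) and the induction hypothesis, $\sum_{i\ge1}(|q_i|+|\tilde q_i|)=O(E_v)$. Independence gives
$$\mathbb E|\widetilde X_v|^2-1=\sum_i\bigl(\mathbb E|\widetilde X_i|^2-1\bigr)+\sum_{i\ne j}\tilde q_i\overline{\tilde q_j},$$
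$$\mathbb E\widetilde X_v\overline{X_v}=\sum_i\bigl(\mathbb E\widetilde X_i\overline{X_i}-1\bigr)\prod_{j\ne i}(1-q_j)+\Bigl[\prod_i(1-q_i)+\sum_iq_i\prod_{j\ne i}(1-q_j)\Bigr].$$
We have $|1-q_j|\le1$, and the bracket equals $1+O(\sum_{i\ne j}|q_i||q_j|)$. Both double sums are $O(E_v^{3/2})=O(\Theta^{-2}E_v)$. Averaging over $\varepsilon_v$ proves (7.6) at $v$.

If the root is retained, (7.6) gives $\mathbb E_\varnothing|\widetilde X_\varnothing-X_\varnothing|^2\le3\Theta^{-1/2}$. If it is removed, this difference is zero. Combining this with (7.5) proves the proposition. ∎

### 7.4 Proof of the lower bound

*Proof of Theorem 1.2.* We may assume $\delta\le1/2$. The ratio between the two bounds in (7.1) is $L^{1/(2+2\delta)-o(1)}$, which exceeds $L^{1/2-\delta}$. A summary with distortion $L^{1/2-\delta}$ would therefore distinguish $\omega=0$ from $\omega=1$ with advantage $1/3-o(1)$. Fixing its coins gives a deterministic summary $\mathsf s$ with at least this advantage.

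Apply Lemma 7.1 to $\mathsf s$. The characters with $\lambda(\theta)>L^{C+1}$ have $\nu$-measure at most $1/L$. Set $\widetilde\chi_\theta=0$ for these characters, and use Proposition 7.3 for the others. Define
$$\widetilde\Psi=\sum_\theta\overline{\widetilde\chi_\theta}\,\Psi_\theta.$$
By orthogonality, $\mathbb E\|\Psi(\gamma)-\widetilde\Psi\|_2^2=o(1)$ for both values of $\omega$. Since $\|\Psi(\gamma)\|_2=1$, Cauchy–Schwarz gives
$$\mathbb E\,\bigl\|\Psi(\gamma)^2-|\widetilde\Psi|^2\bigr\|_1=o(1).$$

By Lemma 7.2, the function $\mathbb E|\widetilde\Psi|^2$ does not depend on $\omega$. On the other hand, $\mathbb E\,\Psi(\gamma)^2$ is the density of $(\tau,\mathsf s(\alpha),\beta)$. The two laws of the decoder's input are therefore at total variation distance $o(1)$. This is a contradiction. ∎

*Proof of Corollary 1.3(2).* Stream $\alpha$ in red and $\alpha^{\mathsf T}$ in blue. Then stream $\beta^{\mathsf T}$ in red and $\beta$ in blue. There are $O(n^3)$ insertions, and by (2.1) the earth mover distance is $2\rho(\alpha,\beta)$. The memory state after the first part of the stream is a summary of $\alpha$, so Theorem 1.2 applies. ∎

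## 8 Conclusion

For diagrams with levels in $\{0,\dots,n\}$ and multiplicities at most $n$, the best distortion exponent at polylogarithmic size is $1/2$, and characters of the virtual persistence diagram group attain it. In this sense Fourier features are as informative as any representation of comparable size. With nonlinear decoding they improve almost quadratically on the distortion of every $L_1$ embedding of planar transport.

The results have several limitations. The exponent $C$ in Theorem 1.1 grows as $\delta$ decreases, and we have neither optimized running time nor run experiments. The lower bound uses diagrams with polynomially many points in $n$, so it does not settle the case of very sparse diagrams. It also concerns one-way summaries rather than interactive protocols.

Two questions remain. One is whether a fixed power of $\log n$ features suffices for distortion $(\log n)^{1/2+o(1)}$. The other is whether a bounded number of additional passes lowers the exponent.

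## References

1. A. Andoni, K. Do Ba, P. Indyk, D. Woodruff. Efficient sketches for earth-mover distance, with applications. FOCS 2009.
2. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
3. A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015; arXiv:1411.2577.
4. F. Baudier, C. Gartland, T. Schlumprecht. $L_1$-distortion of Wasserstein metrics: a tale of two dimensions. arXiv:2208.13879.
5. R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48 (2001).
6. I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43 (2015).
7. I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.* 26 (1998).
8. P. Bubenik, A. Elchesen. Virtual persistence diagrams, signed measures, Wasserstein distances, and Banach spaces. *J. Appl. Comput. Topol.* 6 (2022).
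9. D. Burkholder. Martingale transforms. *Ann. Math. Statist.* 37 (1966).
10. M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
11. X. Chen, R. Jayaram, A. Levi, E. Waingarten. New streaming algorithms for high dimensional EMD and MST. STOC 2022.
12. C. Fanning, M. E. Aktas. Reproducing kernel Hilbert spaces for virtual persistence diagrams. arXiv:2512.07282.
13. C. Fanning, M. E. Aktas. Random walks on virtual persistence diagrams. arXiv:2603.02117.
14. C. Gartland, M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.
15. O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* 26 (1998).
16. D. Hoover, H. J. Keisler. Adapted probability distributions. *Trans. Amer. Math. Soc.* 286 (1984).
17. K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019.
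18. P. Indyk. Algorithms for dynamic geometric problems over data streams. STOC 2004.
19. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53 (2006).
20. P. Indyk, N. Thaper. Fast image retrieval via embeddings. Workshop on Statistical and Computational Theories of Vision, 2003.
21. P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
22. D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA 2010.
23. V. Lyubashevsky. Fiat–Shamir with aborts: applications to lattice and factoring-based signatures. ASIACRYPT 2009.
24. A. McGregor (ed.). Open problems in data streams and related topics. IITK Workshop on Algorithms for Data Streams, 2006.
25. A. Naor, G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.* 37 (2007).
26. A. Padaki, K. Singal, E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089.
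27. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.
28. S. Shirdhonkar, D. Jacobs. Approximate earth mover's distance in linear time. CVPR 2008.
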